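\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\W{\mathcal W}
\def\E{\mathcal E}
\def\l{\lambda}
\def\Wb{\overline{\mathcal W}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\newtheorem{thm}{\hspace{\parindent}Theorem}[section]
\newtheorem{lem}[thm]{\hspace{\parindent}Lemma}
\newtheorem{rem}[thm]{\hspace{\parindent}Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Boosting without Memory is Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study boosting algorithms which compute the next measure on the training set from the current measure and the current real valued weak classifier alone. The update is assumed to be continuous, to ignore classifiers of zero edge, and to have a smooth limiting direction as the edge tends to zero. No metric, loss function or formula for the final vote is given.

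We prove that on four or more examples every such rule which boosts is mirror descent to first order in the step, for an essentially unique convex function. Under a stability condition the classification is exact: the rule boosts if and only if all its steps are Fej\'er monotone for a Bregman divergence. On three examples the first statement is false.

It follows that every such algorithm needs at least of order $\gamma^{-2}$ rounds at edge $\gamma$, even on a fixed training set. We also determine which Riemannian metrics give boosting algorithms in the geometric scheme of Lykov, Muzychka and Vaninsky. They are exactly the conformally Hessian metrics.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction.}
Boosting goes back to Schapire, \cite{S90}, and took its standard form in the AdaBoost algorithm of Freund and Schapire, \cite{FS97}. The algorithm keeps a probability measure on the training set. A weak learner returns a classifier which has some advantage, or edge, for this measure, and the algorithm responds by changing the measure. At the end the classifiers vote.

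AdaBoost has been explained as descent on a convex loss, \cite{MBBF}, as a sequence of entropy or Bregman projections, \cite{KW,CSS}, and as mirror descent, \cite{FGM}. Each explanation starts from a convex function and derives an algorithm from it. This leaves open whether the convex function is needed.

Lykov, Muzychka and Vaninsky, \cite{LMV}, proposed a scheme in which no convex function appears. They wrote AdaBoost as a controlled gradient flow of the edge in the Fisher metric, identified this flow with the Toda flow, and compared its Lyapunov function with Perelman's functional. They then suggested constructing new boosting algorithms from other metrics and potentials. Independently, Gunasekar, Woodworth and Srebro, \cite{GWS}, defined mirror descent for an arbitrary metric and asked for useful examples which are not Hessian.

In this paper we show that the convex function cannot be avoided. We consider a rule $w\mapsto T(w,\l)$ which produces the next measure from the current measure $w$ and the current classifier $\l$. Apart from a regularity condition the rule is arbitrary. It need not come from a metric or be linear in $\l$ in any approximation, and the weights of the vote may be chosen in hindsight. We prove that if the rule boosts on $m\geq4$ examples, then it determines a convex function $\psi$ for which its small steps are mirror descent steps (Theorem \ref{main}). For stable rules, boosting is equivalent to one inequality for the Bregman divergence of $\psi$, valid for steps of every size (Theorem \ref{exact}). Thus the three structures which \cite{LMV} found in AdaBoost, namely a gradient flow, explicit integrability and a Lyapunov function, are all forced by the ability to boost.

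We give two applications. No regular rule can finish in $o(\gamma^{-2})$ rounds at edge $\gamma$, although on a fixed training set $O(\log(1/\gamma))$ rounds suffice with memory (Theorem \ref{slow}). The algorithm of \cite{LMV} boosts if and only if its metric is conformally Hessian, and its own vote is correct if and only if the metric is Hessian (Theorem \ref{metrics}).

The sufficiency of Bregman monotonicity is classical, \cite{Br,BBC}. The results in the opposite direction which we know assume much more structure. Csisz\'ar, \cite{Cs}, characterized Bregman projections by axioms such as locality and transitivity. Duffy and Helmbold, \cite{DH}, asked which loss functions boost. Alvarez, Bolte and Brahic, \cite{ABB}, proved that a metric is Hessian exactly when all the vector fields $w\mapsto w-u$ are gradients. Closest to our question, Barakat et al., \cite{BKP}, exhibited a non-Hessian metric for which an adversary forces linear regret by driving the iterates around a loop. Soleymani, Farina and Jaillet, \cite{SFJ}, used such loops to find the deviations against which a given mirror descent has small regret. In these regret problems both the gradient form of the update and the weights of the rounds are given in advance. Here both have to be constructed.

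The idea of the proof is the following. Suppose the weak learner picks a measure $u$ and returns only classifiers with negative edge for $u$. Every vote of these classifiers makes an error, so the learner must not be able to continue forever. A fixed point theorem then shows that the small steps of the rule point in all directions. The absence of cycles shows that they take half-spaces of classifiers to half-spaces of directions, and the fundamental theorem of projective geometry makes this correspondence linear. We obtain for every $u$ a differential form without closed transversals. Such a form is integrable, by the argument which Carath\'eodory used in thermodynamics, \cite{Ca}, and which is known in consumer theory through Ville's axiom, \cite{HR}. Finally, the forms depend affinely on $u$, and this forces them to have a common integrating factor. Their primitives are the Bregman divergences $D(u,\cdot)$.

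Two restrictions should be kept in mind. Weak classifiers take values in $[-1,1]$, and we make no claim about rules defined only for the values $\pm1$. Also, the probability measure is the whole state of the algorithm. This excludes LogitBoost, which remembers the total mass of its weights, and arc-gv, which uses the current minimal margin.

The paper has two further sections. Section 2 treats discrete time and states the classification. Section 3 attaches a continuous time flow to a rule, proves the theorems, and applies them to gradient flows.

\section{Discrete time boosting without memory.}

\subsection{Basic definitions.}
Fix a training set $(x_1,y_1),\dots,(x_m,y_m)$ with $y_i=\pm1$. Let
$$
\W=\Big\{w:\ \sum_{i=1}^m w(i)=1,\ w(i)>0\Big\}
$$
be the open simplex. Its tangent space $E$ has dimension $n=m-1$. We fix a Euclidean structure on $E$ in which $\W$ has diameter at most $1/2$, and denote the unit sphere by $S$.

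A weak classifier $h$ with values in $[-1,1]$ matters only through its {\it edge}
$$
\l(w)=\sum_{i=1}^m w(i)\,y_ih(x_i).
$$
Accordingly, a {\it classifier} is any affine function $\l$ on $\Wb$ with $|\l|\leq1$. Its values at the vertices are its {\it margins}. A {\it vote} is a finite convex combination of classifiers. If $\l$ has no negative margin there is nothing to boost, so we put
$$
\Omega=\{(w,\l):\ w\in\W,\ \l(w)\geq0,\ \min_{\Wb}\l<0\}.
$$
A {\it rule} is a map $T:\Omega\to\W$. It is {\it regular} if

(R1) $T$ is continuous, and $T(w,\l)=w$ if and only if $\l(w)=0$;

(R2) the direction of the step
$$
F(w,\l)=\frac{T(w,\l)-w}{|T(w,\l)-w|},\qquad \l(w)>0,
$$
extends continuously to $\Omega$, and its restriction to the set $\{\l(w)=0\}$ is smooth.

Nothing is assumed about the rate at which the step shrinks with the edge. The AdaBoost rule
$$
T(w,\l)(i)=\frac{w(i)e^{-ty_ih(x_i)}}{Z},\qquad t=\frac12\log\frac{1+\l(w)}{1-\l(w)},
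$$
is regular. So are its versions with shrinkage or exact line search.

A {\it run} is a sequence $(w_k,\l_k)\in\Omega$ with $w_{k+1}=T(w_k,\l_k)$ and arbitrary $w_0$. We say that $T$ {\it boosts} if, for every infinite run with $\inf_k\l_k(w_k)>0$ and every $\epsilon>0$, some vote of the $\l_k$ has all margins at least $-\epsilon$.

This is a weak requirement. It holds for any algorithm which eventually reaches zero training error by a weighted majority, from every initial measure and against every weak learner. No rate is asked for, and the vote may depend on the whole run.

\begin{lem}\label{wit}
A rule fails to boost if and only if there are an infinite run and a point $u\in\W$ such that $\inf_k\l_k(w_k)>0$ and $\sup_k\l_k(u)<0$.
\end{lem}

{\it Proof.} If $\l_k(u)\leq-\delta$ for all $k$, then every vote has a margin at most $-\delta$. Conversely, suppose that every vote has a margin below $-\epsilon$. By the minimax theorem, any finite number of the compact sets $\{u\in\Wb:\l_k(u)\leq-\epsilon\}$ intersect. Hence all of them have a common point. Move it slightly into $\W$. \qed

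For $u\in\W$, a {\it $u$-move} is a step from $w$ to $T(w,\l)$ with $\l(u)<0<\l(w)$. Let $R_u(a)$ be the closure in $\W$ of the set of points reached from $a$ by finitely many $u$-moves, including $a$ itself. The rule is {\it stable} if all the sets $R_u(a)$ are compact. This means that the weights of the examples stay away from zero as long as all classifiers are worse than random for one fixed positive measure. AdaBoost is stable, since $u$-moves decrease $KL(u\,\|\,w)$.

\subsection{Boosting rules and Bregman divergences.}
For a smooth function $\psi$ on $\W$ put
$$
D(u,w)=\psi(u)-\psi(w)-\nabla\psi(w)\cdot(u-w).
$$
We call $\psi$ an {\it entropy} if its Hessian $\nabla^2\psi$ is positive definite. In this case let
$$
B(u,r)=\{w\in\W: D(u,w)\leq r\},\qquad \rho(u)=\sup\{r: B(u,r)\text{ is compact}\}.
$$
An entropy is {\it steep} if $|\nabla\psi(w)|\to\infty$ as $w\to\partial\W$. We shall see that $\rho$ is always positive, and that $\rho=\infty$ for a steep entropy.

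\begin{thm}\label{main}
Let $m\geq4$ and let $T$ be a regular rule which boosts. There is an entropy $\psi$, unique up to a positive factor and an affine summand, with the following properties.

(i) If $\l(w)=0$, then $F(w,\l)$ is a positive multiple of $-[\nabla^2\psi(w)]^{-1}\nabla\l$.

(ii) If $\l(u)<0<\l(w)$ and $D(u,w)<\rho(u)$, then $D(u,T(w,\l))\leq D(u,w)$.
\end{thm}

Part (i) says that, as $(w,\l)$ approaches a point of $\Omega$ with zero edge,
$$
\nabla\psi(T(w,\l))=\nabla\psi(w)-\alpha\,\big(\nabla\l+o(1)\big),\qquad\alpha=\alpha(w,\l)>0 .
$$
This is a step of mirror descent. For stable rules we have a necessary and sufficient condition.

\begin{thm}\label{exact}
Let $m\geq4$. For a regular rule $T$ the following are equivalent.

(a) $T$ boosts and is stable.

(b) There is a steep entropy $\psi$ such that for every $(w,\l)\in\Omega$ with $\l(w)>0$ there is $\alpha=\alpha(w,\l)>0$ satisfying
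\beq\label{fejer}
D(u,T(w,\l))\leq D(u,w)+\alpha\,\l(u)\qquad\text{for all }u\in\W.
\eeq
\end{thm}

Summing \eqref{fejer} along a run gives $\sum_k\alpha(w_k,\l_k)\l_k(u)\geq-D(u,w_0)$. So the rule supplies its own voting weights, and they too are computed without memory.

\begin{thm}\label{slow}
Let $m\geq4$, let $T$ be a regular rule which boosts, and let $w_0\in\W$. There is $c=c(T,w_0)>0$ such that for all small $\gamma>0$ some run from $w_0$ has at least $c\gamma^{-2}$ rounds, all its edges equal $\gamma$, and every vote of its classifiers has a margin at most $-\gamma$.
\end{thm}

The usual lower bounds of order $\gamma^{-2}$, see \cite{F95}, use training sets which grow as $\gamma\to0$. For fixed $m$ an algorithm with memory can apply the center of gravity method to the cuts $\l_k\leq\l_k(w_k)$, and it has a correct vote after $O(m\log(1/\gamma))$ rounds. Lower bounds for cutting plane methods with a limited number of bits of memory, which is a different model, are proved in \cite{Bl}.

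\begin{rem}
The proofs of these three theorems use only that $\W$ is a bounded open convex set of dimension at least three. In that generality $\l$ is the answer of a separation oracle, and the theorems are a converse to Bregman's relaxation method for convex feasibility problems, \cite{Br}.
\end{rem}

\subsection{Traps and attraction.}
From here through Section 3.3, $T$ is a regular rule which boosts. A finite sequence of $u$-moves from $b$ can be repeated with the same classifiers from any point near $b$, and its endpoint varies continuously. Therefore
$$
b\in R_u(a)\quad\Longrightarrow\quad R_u(b)\subset R_u(a).
$$
A nonempty compact set $K\subset\W$ is a {\it trap} for $u$ if, for every $a\in K$, the set $R_u(a)$ contains an interior point of $K$ different from $a$.

\begin{lem}\label{trap}
There are no traps.
\end{lem}

{\it Proof.} From every point of a trap $K$, a nonempty finite sequence of $u$-moves ends in the interior of $K$. The same classifiers do this on a neighborhood of the point, with edges bounded away from zero. Cover $K$ by finitely many such neighborhoods and concatenate the sequences. We get an infinite run with edges bounded away from zero. It uses finitely many classifiers, all negative at $u$. This contradicts Lemma \ref{wit}. \qed

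For $w\in\W$, $\xi\in S$ and $0\leq s\leq1/2$ define the classifier
$$
\l_{w,\xi,s}(z)=\xi\cdot(z-w)+s.
$$
For $u\in\W$ define $\Phi_u:\W\to\W$ by $\Phi_u(u)=u$ and
$$
\Phi_u(w)=T(w,\l_{w,\xi,s}),\qquad \xi=\frac{w-u}{|w-u|},\quad s=\frac{|w-u|}{2}.
$$
This classifier equals $s$ at $w$ and $-s$ at $u$. By (R1) and the compactness of $S$, the map $\Phi_u$ is continuous and $u$ is its only fixed point.

\begin{lem}\label{attr}
Every orbit of $\Phi_u$ meets every neighborhood of $u$. If $0<r<|a-u|$, then $R_u(a)$ contains a point at distance exactly $r$ from $u$.
\end{lem}

{\it Proof.} An orbit which stays away from $u$ contradicts Lemma \ref{wit}. Consider the first step at which the orbit of $a$ comes within distance $r$ of $u$. Decrease the parameter $s$ of this step continuously to zero. The endpoint returns continuously to the starting point of the step, and so it crosses the sphere of radius $r$. \qed

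\section{Continuous time flow of a boosting rule.}
We assume $m\geq4$, that is $n\geq3$, everywhere except in Section 3.7.

\subsection{Embedding of the flow into the discrete dynamics.}
For $w\ne u$ let $C_u(w)$ be the convex cone generated by the vectors $F(w,\l)$ with $\l(u)<0=\l(w)$. The set
$$
O_u=\{(w,y):\ w\in\W\setminus\{u\},\ y\in\operatorname{int}C_u(w)\}
$$
is open. Indeed, such a $y$ is interior to a simplex whose vertices are nonnegative combinations of finitely many $F(w,\l_j)$. At a nearby point $w'$ we use the classifiers $(\l_j-\l_j(w'))/(1+|\l_j(w')|)$, and the vertices move continuously.

A {\it $u$-curve} is a $C^1$ curve $w_t$, $0\leq t\leq1$, with $(w_t,\dot w_t)\in O_u$. The next lemma is proved by the usual nearest point argument for invariant sets.

\begin{lem}\label{curve}
For every $u$-curve, $w_1\in R_u(w_0)$ and $w_1\neq w_0$.
\end{lem}

{\it Proof.} Put $R=R_u(w_0)$. Let $b\in R\setminus\{u\}$ and $\l(u)<0=\l(b)$. For small $s>0$ the point $b_s=T(b,(1-s)\l+s)$ is obtained by a $u$-move, so it lies in $R$. As $s\to0$ it tends to $b$, and $(b_s-b)/|b_s-b|\to F(b,\l)$. If $b$ is a nearest point of $R$ to some $z$, then $|z-b_s|\geq|z-b|$ gives $(z-b)\cdot F(b,\l)\leq0$. Hence
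\beq\label{normal}
(z-b)\cdot y\leq0\qquad\text{for all }y\in C_u(b).
\eeq

Let $t_0$ be the largest time such that $w_t\in R$ on $[0,t_0]$, and suppose that $t_0<1$. For $t$ near $t_0$ the point $w_t$ has a nearest point $b\in R$, and $b$ is near $w_{t_0}$. Since $O_u$ is open, $\dot w_t\in C_u(b)$. By \eqref{normal}, the upper right derivative of $\operatorname{dist}(w_t,R)^2$ is at most $2(w_t-b)\cdot\dot w_t\leq0$. Thus the distance stays zero beyond $t_0$, which is a contradiction. So $w_1\in R$.

Suppose that $w_1=w_0$. For all $a,b$ in a small closed ball $K$ around $w_0$, the curve
$$
w_t+(1-t)(a-w_0)+t(b-w_0)
$$
is a $u$-curve from $a$ to $b$. Then $K$ is a trap. \qed

Applying the lemma to a constant curve, we see that $C_u(w)\neq E$. A convex cone different from $E$ lies in a closed half-space. Take $u=w-\epsilon v$ with $v\in S$ and $\epsilon>0$ small. We conclude that for all $w\in\W$ and $v\in S$ there is a vector $\pi\in S$ such that
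\beq\label{half}
F(w,\l)\cdot\pi\geq0\qquad\text{whenever }\ \l(w)=0,\ \nabla\l\cdot v>0 .
\eeq

\subsection{Linearity of the flow.}
Define the continuous map
$$
f_w:S\to S,\qquad f_w(\xi)=F(w,\l_{w,\xi,0}).
$$
By \eqref{half} it takes every closed hemisphere into a closed hemisphere.

We need Horn's fixed point theorem, \cite{Ho}. {\it Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $\Psi$ be a continuous map from $S_2$ to the space. If for some $k\geq1$ we have $\Psi^j(S_1)\subset S_2$ for $1\leq j<k$ and $\Psi^j(S_1)\subset S_0$ for $k\leq j<2k$, then $\Psi$ has a fixed point.}

\begin{lem}\label{onto}
For every $u\in\W$ the map $f_u$ is onto.
\end{lem}

{\it Proof.} Suppose that $e\in S$ is not in the image. By the continuity of $F$ and the compactness of $S$ there is an open ball $U$ around $u$, with $\overline U\subset\W$, such that $\Phi_u(w)-w$ does not have direction $e$ for any $w\in U\setminus\{u\}$. Let $\beta\geq0$ be a continuous function supported in $U$ with $\beta(u)>0$. Take it so small that
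$$
\Psi=\Phi_u-\beta e
$$
maps $\W$ into $\W$. Then $\Psi$ has no fixed point.

Outside $U$ the maps $\Psi$ and $\Phi_u$ coincide. By Lemma \ref{attr}, every orbit of $\Psi$ meets $U$, and hence meets it at a positive time. Since $U$ is open, the first such time is bounded on each compact set. Consequently $A=\bigcup_{j\geq0}\Psi^j(\overline U)$ is the union of finitely many of its terms, and it is compact.

Let $S_0$ be the convex hull of $A$. Let $S_1\supset S_0$ be open and convex, with compact closure in $\W$. There is $k\geq 1$ such that $\Psi^j(\overline{S_1})\subset A$ for all $j\geq k$. Let $S_2$ be the convex hull of $\bigcup_{0\leq j\leq k}\Psi^j(\overline{S_1})$. Horn's theorem gives a fixed point of $\Psi$, a contradiction. \qed

\begin{lem}\label{proj}
Let $n\geq3$. Let $f:S\to S$ be continuous and onto, and let it take every closed hemisphere into a closed hemisphere. Then $f(\xi)=A\xi/|A\xi|$ for an invertible linear map $A$.
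\end{lem}

{\it Proof.} For $v\in S$ choose $\pi(v)\in S$ such that $f(\xi)\cdot\pi(v)\geq0$ whenever $\xi\cdot v\geq0$. Since $f$ is onto, the closed hemispheres with poles $\pi(v)$ and $\pi(-v)$ cover $S$. Hence $\pi(-v)=-\pi(v)$ for any choices. It follows that $\pi(v)$ is unique and that $\pi$ is odd. Its graph is closed, so it is continuous. We have
\beq\label{signs}
(\xi\cdot v)\,(f(\xi)\cdot\pi(v))\geq0,\qquad\qquad \xi\cdot v=0\ \Longrightarrow\ f(\xi)\cdot\pi(v)=0 .
\eeq

For a subspace $L$ let $\pi[L]$ and $f[L]$ be the linear spans of the images of $L\cap S$. The Borsuk--Ulam theorem gives $\dim\pi[L]\geq\dim L$. In particular $\pi[E]=E$ and $\pi[\xi^\perp]=f(\xi)^\perp$, so that $f(-\xi)=\pm f(\xi)$. With the plus sign, \eqref{signs} would make $f(\xi)$ orthogonal to $\pi[E]$. Hence $f$ is odd, and $\dim f[L]\geq\dim L$ as well. Since $f[L]$ is orthogonal to $\pi[L^\perp]$, we obtain
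\beq\label{dims}
\dim f[L]=\dim\pi[L]=\dim L\qquad\text{for every }L.
\eeq
An odd continuous map between circles is onto. So $f$ induces a map of the projective space of $E$ onto itself which takes lines onto lines.

We claim that this map is injective. Otherwise $f(\xi)=f(\eta)=y$ for some independent $\xi,\eta$. Extend $\pi$ to nonzero vectors by $\pi(v)=\pi(v/|v|)$. Then $\pi(v)\perp y$ on $\xi^\perp\cup\eta^\perp$. Choose $v_0$ with $\pi(v_0)\cdot y\neq0$. It lies in neither hyperplane. For $b\in\eta^\perp\setminus\xi^\perp$ put
$$
a=b-tv_0,\qquad t=\frac{\xi\cdot b}{\xi\cdot v_0}\neq0 ,
$$
so that $a\in\xi^\perp\setminus\eta^\perp$. If $b'\in\eta^\perp$ is near $b$, the plane $L$ spanned by $a$ and $b'$ contains the vector $(b'-a)/t$, which is near $v_0$. Therefore the plane $\pi[L]$ is not contained in $y^\perp$, and meets it in a line. This line contains $\pi(a)$ and $\pi(b')$. Hence $\pi(b')=\pm\pi(a)$.

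We have shown that $\pi$ is locally constant on $\eta^\perp\setminus\xi^\perp$. This set is dense in $\eta^\perp$ and consists of two opposite half-spaces. It follows that $\dim\pi[\eta^\perp]=1<n-1$, contrary to \eqref{dims}. The claim is proved.

By the fundamental theorem of projective geometry, a bijection of a real projective space of dimension at least two which takes lines onto lines is induced by an invertible linear map $A$. Thus $f(\xi)=\pm A\xi/|A\xi|$. The sign is constant because $S$ is connected. \qed

\begin{lem}\label{linear}
There is a smooth field $G(w)$ of invertible matrices such that $F(w,\l)$ is a positive multiple of $-G(w)^{-1}\nabla\l$ whenever $\l(w)=0$.
\end{lem}

{\it Proof.} Let $A=A(w)$ be given by Lemma \ref{proj} for $f_w$. The vector $\pi$ in \eqref{half} must then be a positive multiple of $(A^{T})^{-1}v$. So for every $\l$ with $\l(w)=0$ we have $A^{-1}F(w,\l)\cdot v\geq0$ whenever $\nabla\l\cdot v>0$. This means that $A^{-1}F(w,\l)$ is a positive multiple of $\nabla\l$.

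Take an orthonormal basis $e_1,\dots,e_n$, put $e_0=n^{-1/2}\sum_{i=1}^n e_i$, and normalize $A$ by $|Ae_0|=1$. Then $Ae_i=c_if_w(e_i)$, where the $c_i$ solve the nonsingular linear system $\sum c_if_w(e_i)=\sqrt n\,f_w(e_0)$. By (R2) they are smooth in $w$. Put $G=-A^{-1}$. \qed

\subsection{The flow as a Hessian gradient system.}
We do not yet know that $G$ is symmetric or positive. Let $w^1,\dots,w^n$ be orthonormal affine coordinates on $\W$. Introduce the differential forms
$$
\vartheta_i=\sum_jG_{ij}\,dw^j,\qquad \vartheta_v=\sum_iv^i\vartheta_i,\qquad
\theta_u=\sum_i(w^i-u^i)\,\vartheta_i ,
$$
where $v\in E$ is a constant vector. By Lemma \ref{linear}, the interior of $C_u(w)$ is the half-space $\{\theta_u<0\}$. So the $u$-curves are exactly the curves with $\theta_u(\dot w_t)<0$.

\begin{lem}\label{frob}
For every $u\in\W$ we have $\theta_u\wedge d\theta_u=0$.
\end{lem}

{\it Proof.} Otherwise $\theta_u$ restricts to a contact form on an open piece of a three dimensional affine subspace. By Darboux's theorem it equals $dz_3+z_1dz_2-z_2dz_1$ in suitable local coordinates there. A small circle $z_3=0$, $z_1^2+z_2^2=r^2$, traversed clockwise, is a closed $u$-curve. This contradicts Lemma \ref{curve}. \qed

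\begin{lem}\label{hess}
There are smooth functions $\kappa>0$ and $\psi$ on $\W$ such that $G=\kappa\nabla^2\psi$.
\end{lem}

{\it Proof.} Put $\sigma=\sum_idw^i\wedge\vartheta_i=\sum_{i,j} G_{ij}\,dw^i\wedge dw^j$. At a fixed point $w$, with $v=w-u$, Lemma \ref{frob} reads
$$
\vartheta_v\wedge\sigma+\vartheta_v\wedge d\vartheta_v=0 .
$$
This polynomial identity holds on an open set of $v$. Its linear and quadratic parts therefore vanish separately for all $v$. In dimension $n\geq3$, a two-form whose product with every one-form vanishes is zero. Hence $\sigma=0$, and $G$ is symmetric.

Define a skew bilinear map $P:E\times E\to E$ at the point $w$ by
$$
\vartheta_v(P(X,Y))=d\vartheta_v(X,Y)\qquad\text{for all }v.
$$
Since $\vartheta_v\wedge d\vartheta_v=0$, a covector which vanishes on $X$ and $Y$ also vanishes on $P(X,Y)$. Thus $P(X,Y)$ lies in the span of $X$ and $Y$. We now use a piece of linear algebra familiar from \cite{Mi}. For $X\neq0$, every vector is an eigenvector of the map induced by $P(X,\cdot)$ on $E/\mathbb RX$. So this map is a scalar $\omega(X)$. The formula $\operatorname{tr}P(X,\cdot)=(n-1)\omega(X)$ shows that $\omega$ is a smooth one-form. By skew symmetry, $P(X,Y)=\omega(X)Y-\omega(Y)X$. In other words,
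$$
d\vartheta_v=\omega\wedge\vartheta_v\qquad\text{for all }v .
$$
Differentiating gives $d\omega\wedge\vartheta_v=0$ for all $v$, whence $d\omega=0$. Since $\W$ is convex, $\omega=d\log\kappa$ for a positive function $\kappa$. The forms $\kappa^{-1}\vartheta_i$ are closed, so $\kappa^{-1}G$ is a Jacobian matrix. Being symmetric, it is a Hessian. \qed

For this function $\psi$ we have
\beq\label{heat}
\theta_u=\kappa\,d_wD(u,w).
\eeq
Thus the $u$-curves are the curves along which $D(u,\cdot)$ has negative derivative.

\begin{lem}\label{pos}
The Hessian of $\psi$ is positive definite.
\end{lem}

{\it Proof.} The function $D(u,\cdot)$ has a nondegenerate critical point at $u$ with Hessian $\nabla^2\psi(u)$. Suppose that this matrix has a negative eigenvalue. By the Morse lemma there are coordinates $(p,q)$, $|p|,|q|<2\delta$, centered at $u$, in which
$$
D(u,\cdot)=|p|^2-|q|^2,
$$
and $q$ has at least one component. Choose $\epsilon$ so that the ball $|w-u|\leq3\epsilon$ lies in $\{|p|,|q|<\delta\}$. Put $K=\{\epsilon\leq|w-u|\leq3\epsilon\}$.

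For $a=(p,q)\in K$ take a unit vector $e$ with $q=|q|e$. The curve $(\exp(-t)\,p,\ q+t\delta e)$, $0\leq t\leq1$, is a $u$-curve, and it ends outside that ball. By Lemmas \ref{curve} and \ref{attr}, $R_u(a)$ contains points at every distance $r\in(\epsilon,3\epsilon)$ from $u$. Hence $K$ is a trap, which is impossible. \qed

This proves part (i) of Theorem \ref{main}. If $\tilde\psi$ is another entropy satisfying (i), then $\nabla^2\tilde\psi=\mu\nabla^2\psi$ for a smooth positive function $\mu$. Taking the exterior derivative of each row gives $d\mu\wedge d(\partial_i\psi)=0$ for all $i$. So $\mu$ is constant, which proves uniqueness.

\begin{rem}
In the coordinates $\nabla\psi$ the vector fields $-[\nabla^2\psi]^{-1}\nabla\l$ are constant. Their flows are straight line motions and commute with each other. For $\psi=\sum w(i)\log w(i)$ these are the Toda flows in spectral variables which appear in \cite{LMV}.
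\end{rem}

\subsection{The Lyapunov function for finite steps.}
For any entropy,
$$
\frac{d}{dt}D(u,u+tv)=t\,v\cdot\nabla^2\psi(u+tv)\,v>0,\qquad t>0,\ v\neq0 .
$$
So $D(u,\cdot)$ increases strictly along rays from $u$. If $K\subset\W$ is compact and convex and $u$ is interior to it, this gives
\beq\label{rho}
\rho(u)\geq\min_{w\in\partial K}D(u,w)>0 .
\eeq
It also shows that $w\mapsto\big((w-u)/|w-u|,\ D(u,w)\big)$ is a diffeomorphism of $\{0<D(u,\cdot)<\rho(u)\}$ onto $S\times(0,\rho(u))$.

Next, $D(u',w)\geq0$ implies $D(u,w)\geq\psi(u)-\psi(u')+\nabla\psi(w)\cdot(u'-u)$. Taking $u'$ on a small sphere of radius $r$ around $u$, we get $D(u,w)\geq r|\nabla\psi(w)|-C$. Hence $\rho=\infty$ for a steep entropy.

{\it Proof of Theorem \ref{main} (ii).} We first note that
\beq\label{descent}
0<D(u,b)<\min\{D(u,a),\rho(u)\}\quad\Longrightarrow\quad b\in R_u(a).
\eeq
Indeed, move from $a$ towards $u$, if necessary, to a level of $D(u,\cdot)$ between $D(u,b)$ and $\rho(u)$. Then go to $b$ along a curve in $S\times(0,\rho(u))$ whose second coordinate has negative derivative. Both pieces are $u$-curves, and Lemma \ref{curve} applies.

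Now let $\l(u)<0<\l(w)$ and $D(u,w)<\rho(u)$, and suppose that $D(u,T(w,\l))>D(u,w)$. For all $a,b$ in a small closed ball $K$ around $w$ we have $\l(a)>0$ and
$$
0<D(u,b)<\min\{D(u,T(a,\l)),\rho(u)\}.
$$
By \eqref{descent}, $b\in R_u(T(a,\l))\subset R_u(a)$. Thus $K$ is a trap, a contradiction. \qed

The function $u\mapsto D(u,w')-D(u,w)$ is affine. We apply to it the following standard form of the Lagrange multiplier rule.

\begin{lem}\label{mult}
Let $\l,\ell$ be affine functions on a convex set $U$. If $U\cap\{\l<0\}$ is nonempty and $\ell\leq0$ there, then $\ell\leq\alpha\l$ on $U$ for some $\alpha\geq0$.
\end{lem}

{\it Proof.} The convex set $\{(\l(u),\ell(u)):u\in U\}$ misses the open quadrant $\{(s,t):s<0<t\}$. Separating them gives $a\l-b\ell\geq0$ on $U$, with $a,b\geq0$ not both zero. Since $\l$ takes a negative value, $b>0$. \qed

{\it Proof of Theorem \ref{exact}.} Assume (a), and let $\psi$ be given by Theorem \ref{main}. Suppose that $\psi$ is not steep. Then there are points $w_j\to b\in\partial\W$ with $\nabla\psi(w_j)$ bounded. Fix $w\in\W$. The affine functions
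$$
\ell_j(u)=D(u,w)-D(u,w_j)
$$
have bounded gradients. The numbers $\ell_j(w_j)=D(w_j,w)$ stay away from zero for large $j$, since $D(\cdot,w)$ is convex with a strict minimum at $w$. Therefore for a point $u\in\W$ close to $b$ we have $\ell_j(u)>0$ for all large $j$. The ball $B(u,D(u,w))$ is then not compact, so $\rho(u)\leq D(u,w)<\infty$.

By \eqref{descent}, the compact set $R_u(w)$ contains $\{0<D(u,\cdot)<\rho(u)\}$. Choose a compact convex set $K\subset\W$ whose interior contains $R_u(w)$ and $u$. On each ray from $u$, the function $D(u,\cdot)$ is at least $\rho(u)$ already before the ray meets $\partial K$. Hence $D(u,\cdot)>\rho(u)$ on $\partial K$, contrary to \eqref{rho}.

Thus $\psi$ is steep and $\rho=\infty$. Theorem \ref{main} (ii) and Lemma \ref{mult} give \eqref{fejer}. Substituting $u=w$ shows that $\alpha>0$.

Now assume (b). Then $u$-moves decrease $D(u,\cdot)$, and the balls $B(u,r)$ are compact. So $T$ is stable. Consider a run with $\l_k(w_k)\geq\gamma>0$ and $\l_k(u)\leq-\delta<0$. All its pairs lie in the compact set
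$$
\{(w,\l):\ w\in B(u,D(u,w_0)),\ \l(w)\geq\gamma,\ \l(u)\leq-\delta\}\subset\Omega .
$$
On this set the continuous function $D(u,w)-D(u,T(w,\l))$ is positive, hence bounded away from zero. Since $D\geq0$, the run is finite. By Lemma \ref{wit}, $T$ boosts. \qed

\subsection{The number of rounds.}
We now prove Theorem \ref{slow}. The point is that monotonicity for all nearby $u$ at once limits the length of a step.

{\it Proof.} By \eqref{rho} there is an open ball $U$ around $w_0$, with $\overline U\subset\W$, such that $D(u,w)<\rho(u)$ for all $u,w\in U$. Choose $u_0\neq w_0$ so close to $w_0$ that the compact set $K=B(u_0,d_0)$, where $d_0=D(u_0,w_0)$, lies in $U$. Below, $C$ denotes constants independent of $\gamma$.

Let $w\in K$ and $D(u_0,w)\geq d_0/2$. Then $|w-u_0|\geq1/C$. For small $\gamma$ there is $\xi\in S$ with $\xi\cdot(w-u_0)=2\gamma$. The classifier $\l=\l_{w,\xi,\gamma}$ satisfies $\l(w)=\gamma$ and $\l(u_0)=-\gamma$. By Theorem \ref{main} (ii), the point $w'=T(w,\l)$ lies in $K$. By the same statement and Lemma \ref{mult}, there is $\alpha\geq0$ for which the affine function
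$$
\nu(u)=\alpha\l(u)+D(u,w)-D(u,w')
$$
is nonnegative on $U$. We have
$$
\nu(w)=\alpha\gamma-D(w,w'),\qquad \nabla\nu=\alpha\xi+\nabla\psi(w')-\nabla\psi(w).
$$
Since $\nu\geq0$ on a ball of fixed radius around $w$, we get $|\nabla\nu|\leq C\nu(w)\leq C\alpha\gamma$. For small $\gamma$ this implies $|\nabla\psi(w')-\nabla\psi(w)|\geq\alpha/2$. The eigenvalues of $\nabla^2\psi$ on $U$ lie between two positive constants, so
$$
\alpha^2\leq C\,D(w,w')\leq C\alpha\gamma .
$$
Hence $\alpha\leq C\gamma$, and
$$
D(u_0,w)-D(u_0,w')=\nu(u_0)+\alpha\gamma\leq C\gamma^2 .
$$
Starting from $w_0$, we can therefore make at least $d_0/(2C\gamma^2)$ such steps. Every vote of the classifiers used equals $-\gamma$ at $u_0$, so one of its margins is at most $-\gamma$. \qed

\subsection{Flows and metrics which boost.}
Let $X:\Omega\to E$ be smooth and nowhere zero. Consider the flow
\beq\label{flow}
\dot w_t=X(w_t,\l_t)
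\eeq
with a piecewise constant control $\l_t$. Call a trajectory {\it unending} if it lasts forever or is contained in no compact subset of $\W$. The flow {\it boosts} if no unending trajectory satisfies both $\inf_t\l_t(w_t)>0$ and $\sup_t\l_t(u)<0$ for some $u\in\W$.

\begin{thm}\label{flows}
If the flow \eqref{flow} boosts, then there is an entropy $\psi$ such that $X(w,\l)$ is a positive multiple of $-[\nabla^2\psi(w)]^{-1}\nabla\l$ whenever $\l(w)=0$.
\end{thm}

{\it Proof.} Let $T(w,\l)$ be the result of running the flow with constant control $\l$ for the time $c(w,\l)\l(w)$. Choose the continuous function $c>0$ so small that during this time the trajectory stays in $\W$, the edge stays at least $\l(w)/2$, and the velocity makes an acute angle with $X(w,\l)$. Locally a small constant suffices, and a partition of unity gives $c$. The rule $T$ is regular, with $F=X/|X|$ at zero edge.

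A run as in Lemma \ref{wit} gives a trajectory with $\inf\l_t(w_t)>0$ and $\sup\l_t(u)<0$. If this trajectory lies in a compact set, the durations of its steps are bounded below. So it is unending in any case. Therefore $T$ boosts, and Theorem \ref{main} applies. \qed

We turn to the scheme of \cite[Sections 3.5, 3.6]{LMV}, with the edge as the potential. Let $g$ be a smooth Riemannian metric on $\W$. Given $(w,\l)\in\Omega$, follow the gradient flow
$$
\dot w_t=-g(w_t)^{-1}\nabla\l
$$
until it reaches the leaf $\{\l=0\}$. We assume that this always happens inside $\W$, so that the algorithm is defined. Denote the endpoint by $T_g(w,\l)$ and the travel time by $\tau(w,\l)$. The flow crosses the leaf transversally, so $T_g$ is a regular rule. The vote of \cite{LMV}, normalized, is
$$
H_N=\frac{\sum_{k<N}\tau_k\l_k}{\sum_{k<N}\tau_k},\qquad\tau_k=\tau(w_k,\l_k).
$$

\begin{thm}\label{metrics}
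(i) The rule $T_g$ boosts if and only if $g=\kappa\nabla^2\psi$ for a positive function $\kappa$ and an entropy $\psi$. In this case $\psi$ is steep and $T_g$ is the Bregman projection onto the leaf.

(ii) The inequality $\liminf_N\min_{\Wb}H_N\geq0$ holds for every infinite run with edges bounded away from zero if and only if $g=\nabla^2\psi$ for an entropy $\psi$.
\end{thm}

{\it Proof.} (i) Necessity follows from Theorem \ref{main} (i). Let $g=\kappa\nabla^2\psi$. Along the flow, $\frac{d}{dt}\nabla\psi(w_t)=-\nabla\l/\kappa(w_t)$. So $w'=T_g(w,\l)$ satisfies
\beq\label{breg}
\nabla\psi(w')=\nabla\psi(w)-\alpha\nabla\l,\qquad\l(w')=0,\qquad\alpha=\int_0^\tau\frac{dt}{\kappa(w_t)} .
\eeq
These are the equations of the Bregman projection. They imply
\beq\label{pyth}
D(u,w')=D(u,w)+\alpha\l(u)-D(w',w).
\eeq
By Theorem \ref{exact} it remains to prove that $\psi$ is steep.

Let $\bar\psi$ be the lower semicontinuous convex extension of $\psi$, equal to $+\infty$ outside $\Wb$. Suppose that $\zeta$ is a subgradient of $\bar\psi$ at a point $b\in\partial\W$. Strict convexity in $\W$ gives
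\beq\label{mono}
(\zeta-\nabla\psi(w))\cdot(b-w)>0,\qquad w\in\W .
\eeq
We claim that $\xi=\zeta-\nabla\psi(w)$ lies in the outer normal cone $N(b)$ of $\Wb$ at $b$. If it does not, a small positive multiple $\l$ of the function $z\mapsto\xi\cdot(b-z)$ gives a pair $(w,\l)\in\Omega$. By \eqref{breg}, $\zeta-\nabla\psi(w')$ is a multiple of $\xi$, and $\xi\cdot(b-w')=0$. This contradicts \eqref{mono} at $w'$. Thus $\nabla\psi(\W)\subset\zeta-N(b)$. Since $\nabla\psi(\W)$ is open, $b$ is a vertex.

If $\psi$ is not steep, a limit of bounded gradients provides such a pair $(b,\zeta)$. Let $Q$ be the complement of the pointed cone $\zeta-N(b)$. It is connected, and its convex hull is $E$. For $\eta\in Q$ the function $\bar\psi(z)-\eta\cdot z$ attains its minimum on $\partial\W$. So $\eta$ is a subgradient at a boundary point, which must be a vertex. The subdifferentials at the vertices are closed and convex. They are disjoint, because a common subgradient would be a subgradient at the midpoint of an edge. Hence one of them contains $Q$, and so equals $E$. This contradicts \eqref{mono}.

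(ii) Let $\kappa=1$, so that $\alpha=\tau$. By \eqref{pyth},
$$
D(u,w_N)+\sum_{k<N}D(w_{k+1},w_k)=D(u,w_0)+\sum_{k<N}\tau_k\l_k(u).
$$
If $\sum\tau_k$ were finite, the $w_k$ would stay in a compact set and $w_{k+1}-w_k$ would tend to zero. This is impossible, since $\l_k(w_k)-\l_k(w_{k+1})=\l_k(w_k)$ is bounded away from zero. Therefore $\liminf H_N(u)\geq0$ for every $u\in\W$. The $H_N$ are uniformly Lipschitz, so the same holds for their minima.

Conversely, the inequality in (ii) implies boosting, so $g=\kappa\nabla^2\psi$ with $\psi$ steep. In particular $\nabla\psi$ is a diffeomorphism of $\W$ onto $E$. Suppose that $\kappa$ is not constant. We finish with a loop argument of the kind used in \cite{BKP,SFJ}. As $u$ varies, the covectors $d_wD(u,w)$ span the cotangent space. So for some $u$ the form $\kappa\,d_wD(u,w)$ is not closed, and its integral over some circle in $\W$ is negative.

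Inscribe in this circle a regular polygon $a_0,\dots,a_J=a_0$. Write
$$
\nabla\psi(a_j)-\nabla\psi(a_{j+1})=\alpha_j\xi_j,\qquad\alpha_j>0,\quad\xi_j\in S,
$$
and put $\l_j=\l_{a_{j+1},\xi_j,0}$. Then $\l_j(a_j)>0$ and $T_g(a_j,\l_j)=a_{j+1}$, so we have a periodic run. Here $\alpha_j=O(1/J)$ and $\tau_j=\alpha_j(\kappa(a_j)+O(1/J))$. By \eqref{pyth},
$$
\sum_{j<J}\tau_j\l_j(u)=\sum_{j<J}\kappa(a_j)\big[D(u,a_{j+1})-D(u,a_j)\big]+O(1/J).
$$
For large $J$ this is negative. Then $H_N(u)$ has a negative limit, a contradiction. \qed

All three possibilities occur for familiar metrics.

1) The Fisher metric $g_F=\sum dw(i)^2/w(i)$ is Hessian. It gives AdaBoost with exact line search.

2) Let $M(w)=(\prod w(i))^{1/m}$ and $s_i=\log(w(i)/M)$. Gradient descent in the logits $s_i$ corresponds to the Aitchison metric $g_A=\sum ds_i^2$. Since $\sum ds_i=0$,
$$
g_A(w-u,\cdot)=-\sum_i\frac{u(i)}{w(i)}\,ds_i=\frac1M\,d\Big(M\sum_i\frac{u(i)}{w(i)}\Big).
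$$
Comparison with \eqref{heat} gives $g_A=M^{-1}\nabla^2\psi$ for the steep entropy $\psi=-mM$. This metric boosts, but the vote weighted by travel times can fail. The weights supplied by \eqref{breg} are $\int M(w_t)\,dt$.

3) The sum $g=g_F+g_A$ of these two boosting metrics does not boost. Put $a=-\sum u(i)\log w(i)$, $b=\sum u(i)/w(i)$ and $c=\log M$. Then
$$
\theta_u=g(w-u,\cdot)=da+db+b\,dc,\qquad\theta_u\wedge d\theta_u=da\wedge db\wedge dc .
$$
The last form is nonzero when the four vectors with components $u(i)w(i)$, $u(i)$, $w(i)$ and $w(i)^2$ are independent. This is so if the $w(i)$ are distinct and $u$ is near $(\frac12,\frac12,0,\dots,0)$. By \eqref{heat}, $g$ is not conformally Hessian. By Theorem \ref{flows}, its gradient flow does not boost.

\subsection{The case of three examples.}
The assumption $m\geq4$ cannot be dropped. We use a property of normed planes which goes back to Karlovitz, \cite{Ka}.

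\begin{thm}
For $m=3$ there is a regular rule which boosts and does not satisfy Theorem \ref{main} (i) for any entropy.
\end{thm}

{\it Proof.} Take a norm $\|\cdot\|$ on the plane $E$ whose unit circle is smooth, has positive curvature, and is not an ellipse. Let $p$ be the point of $\Wb\cap\{\l\leq0\}$ nearest to $w$ in this norm, and put $T(w,\l)=(w+p)/2$. This rule is regular. At zero edge, $-F$ is the direction of the point of the unit circle with outer normal $\nabla\l$. If (i) held, the normal at every point $y$ of the circle would be parallel to $Ay$ for one positive definite matrix $A$. The circle would then be an ellipse.

To see that $T$ boosts, introduce the strictly convex norm
$$
N(z)=\max_{\|y'\|\leq1}\det(z,y').
$$
Let $\l(u)<0<\l(w)$ and $y=(w-p)/\|w-p\|$. Let $\xi$ be the linear functional supporting the unit circle at $y$, with $\xi(y)=1$. Since $p$ is the nearest point, $\xi(p-u)\geq0$. Write $p-u=z_0+s_0y$ with $\xi(z_0)=0$ and $s_0\geq0$. The functional $\det(z_0,\cdot)$ is a multiple of $\xi$, so
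$$
N(z_0+sy)\geq|\det(z_0,y)|=N(z_0)\qquad\text{for all }s.
$$
By strict convexity, $N(z_0+sy)$ is strictly increasing for $s\geq0$. Hence $N(T(w,\l)-u)<N(w-u)$.

This argument is valid for all $w\in\Wb$. By compactness, the decrease is bounded away from zero when $\l(w)\geq\gamma>0$ and $\l(u)\leq-\delta<0$. Lemma \ref{wit} shows that $T$ boosts. \qed

\subsection{Boosting and Carath\'eodory's principle.}
In \cite{LMV} AdaBoost is likened to the Ricci flow because both are controlled by a monotone functional on an extended phase space. Theorem \ref{exact} provides such a functional for every stable regular rule which boosts. For an affine function $H$ define
$$
\log\E(H,w)=\sup_{u\in\W}\big[-H(u)-D(u,w)\big].
$$
This is convex in $H$. For the Kullback--Leibler divergence, $\E$ is the exponential loss of AdaBoost. Inequality \eqref{fejer} gives
$$
\E(H+\alpha\l,w)\leq\E(H,T(w,\l)).
$$
Thus along a run of $N$ rounds the quantity $\E\big(\sum_{k\leq j<N}\alpha_j\l_j,\ w_k\big)$ is nondecreasing in $k$, and it equals one at $k=N$.

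The functional exists for the same reason as thermodynamic entropy in \cite{Ca}. The correspondence is as follows.

\medskip
\begin{center}
\begin{tabular}{|c|c|}
\hline simplex $\W$ & space of states\\
\hline form $\theta_u$ & heat form $\delta Q$\\
\hline no closed $u$-curve & second law\\
\hline conformal factor $\kappa$ & absolute temperature\\
\hline divergence $D(u,\cdot)$ & thermodynamic entropy\\
\hline $\kappa$ does not depend on $u$ & temperature is universal\\
\hline
\end{tabular}
\end{center}
\medskip

\end{document}
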